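# A Bethe Lower Bound for Binary Log-Concave Models on $R_{10}$-Free Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*— Total unimodularity guarantees that a linear relaxation finds the best solution of an integer program. We show that it also controls the relaxation that belief propagation uses to count solutions. Consider binary variables with arbitrary positive weights, and one factor for each row of a matrix with entries $0,\pm1$, given by a log-concave function of that row's value. If the matrix is totally unimodular and has no $R_{10}$ minor, then the Bethe partition function is at most the true partition function. This covers all network matrices and their transposes. If the matrix is not totally unimodular, the bound fails for some such model. The case of totally unimodular matrices with an $R_{10}$ minor remains open, but we prove that a related inequality for 2-covers characterizes total unimodularity exactly.**

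## I. Introduction

Message passing on the factor graph of an integer program is used for two tasks:

1) The min-sum algorithm searches for the best solution.
2) The sum-product algorithm estimates the total weight $Z$ of all solutions.

Ruozzi and Tatikonda [1] proved that min-sum finds a unique shortest s-t path, and they proposed totally unimodular programs as the setting for a general theory. Convergence was later extended to min-cost flows [2] and to other programs in which each variable meets at most two factors [3]. It does not extend to all totally unimodular programs, since min-sum can oscillate on bipartite independent set problems [4].

The objective behind the algorithms is better behaved. Sum-product seeks stationary points of the Bethe free energy [6], whose optimum defines the Bethe partition function $Z_B$. Chertkov [5] observed that, at zero temperature, this optimum solves totally unimodular programs. At positive temperature $Z_B$ is no longer exact, and the basic question is whether $Z_B\le Z$. Two main classes of models are known to have this property:

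1) Log-supermodular models, such as the ferromagnetic Ising model [7].
2) Models with variables on the edges of a bipartite graph and real stable factors at its vertices [10], [11]. These include the permanent, for which the bound is due to Gurvits [8], building on Schrijver [9].

The first class is attractive, the second is repulsive, and their proofs are quite different. Neither covers, for example, the selection of routes along a line of links with arbitrary capacities. There the factors are repulsive and a variable can meet many of them.

In this paper, we derive the bound from total unimodularity, subject to one excluded minor. The permanent, the ferromagnetic Ising model and the routing problem above are all special cases. Leake and Mohammadi Yekta [12] recently gave a different lower bound on the number of lattice points of totally unimodular polytopes. Theirs needs no excluded minor and loses an explicit factor for every row, whereas $Z_B$ is exact on trees.

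### A. Total Unimodularity

***Definition** 1.1:* A matrix is *totally unimodular* if all of its square submatrices have determinant in $\{0,\pm1\}$.

We use two classical facts; see [13, Ch. 19].

***Theorem** 1.2:* Let $A$ have entries in $\{0,\pm1\}$.

1) (Hoffman and Kruskal) If $A$ is totally unimodular and $b,b',l,r$ are integral, then every vertex of $\{x: b\le Ax\le b',\ l\le x\le r\}$ is integral.
2) (Ghouila-Houri) $A$ is totally unimodular iff for every set $J$ of columns there is a $z\in\{\pm1\}^J$ such that all entries of $A_Jz$ lie in $\{0,\pm1\}$.

Seymour [14] showed that the matroids of totally unimodular matrices are assembled from graphic matroids, cographic matroids and one exceptional ten-element matroid, $R_{10}$.

***Definition** 1.3:* A totally unimodular matrix $A$ is *$R_{10}$-free* if the column matroid of $[I\,|\,A]$ has no $R_{10}$ minor.

Network matrices and their transposes are $R_{10}$-free. They include incidence matrices of directed and bipartite graphs, interval matrices, and incidence matrices of two laminar families.

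Section II defines the models. Section III proves the bound for $R_{10}$-free matrices, proves that total unimodularity is necessary, and treats 2-covers. Section IV proves a structural theorem used in Section III: the entries of an $R_{10}$-free matrix can be erased one at a time without losing total unimodularity.

## II. Counting Solutions

Let $A$ be an $m\times n$ matrix with entries in $\{0,\pm1\}$, and consider the integer program

$$\text{minimize } c\cdot x\quad\text{subject to}\quad b\le Ax\le b',\quad x\in\{0,1\}^n, \tag{1}$$

with $b,b'$ integral. The s-t path program of [1] is the case in which $A$ is the incidence matrix of a directed graph.

A function $g:\mathbb Z\to[0,\infty)$ is *log-concave* if its support is an interval and $g(t)^2\ge g(t-1)g(t+1)$ for all $t$. Given log-concave factors $g_1,\dots,g_m$ and weights $w_j>0$, define

$$Z=\sum_{x\in\{0,1\}^n}\ \prod_j w_j^{x_j}\prod_i g_i\big((Ax)_i\big).$$

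Taking $g_i$ to be the indicator of $[b_i,b_i']$ counts the solutions of (1). The incidence matrix of a bipartite graph with $b=b'=\mathbf 1$ gives the permanent. Rows $x_u-x_v$ with factors $e^{-\beta_{uv}|t|}$, $\beta_{uv}\ge0$, give the ferromagnetic Ising model with arbitrary fields.

Let $H$ denote entropy and $h$ the binary entropy function. For $p\in[0,1]^n$, put

$$S_A(p)=\max_\tau\Big\{H(\tau)+\mathbb E_\tau\sum_i\log g_i\big((Ax)_i\big)\Big\},$$

where $\tau$ ranges over distributions on $\{0,1\}^n$ with mean $p$. The value $-\infty$ is allowed, and $0\log0=0$. The function $S_A$ is concave and upper semicontinuous. The Gibbs variational principle and convex duality therefore give

$$\log Z=\max_p\,[S_A(p)+p\cdot\log w],\qquad S_A(p)=\inf_{w>0}\,[\log Z-p\cdot\log w]. \tag{2}$$

### A. Counting via Sum-Product

The factor graph joins row $i$ to the variables in $\partial i=\{j:A_{ij}\ne0\}$. Let $d_j$ be the number of nonzero entries in column $j$. Define $S_i(p)$ in the same way as $S_A(p)$, using only row $i$ and the variables in $\partial i$. The Bethe approximation replaces $S_A$ by

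$$B_A(p)=\sum_iS_i(p)+\sum_j(1-d_j)\,h(p_j),$$

and sets $\log Z_B=\max_p\,[B_A(p)+p\cdot\log w]$.

**Sum-Product Algorithm:**

1) Variable $j$ sends $m_{j\to i}(x_j)\propto w_j^{x_j}\prod_{i'\ne i}m_{i'\to j}(x_j)$.
2) Row $i$ sends $m_{i\to j}(x_j)\propto\sum_{x_{\partial i\setminus j}}g_i((Ax)_i)\prod_{k\in\partial i\setminus j}m_{k\to i}(x_k)$.
3) At a fixed point, form the beliefs $\tau_i\propto g_i\prod_{j}m_{j\to i}$ and $\tau_j\propto w_j^{x_j}\prod_im_{i\to j}$, assumed normalizable. Put $p_j=\tau_j(1)$.
4) Estimate $\log Z$ by
$$\sum_i\big[H(\tau_i)+\mathbb E_{\tau_i}\log g_i\big]+\sum_j\big[(1-d_j)h(p_j)+p_j\log w_j\big].$$

At a fixed point, $\tau_i$ has mean $p$ on $\partial i$. The estimate is therefore at most $\log Z_B$.

For program (1), set $w_j=e^{-c_j/T}$ and let $T\to0$. Then $-T\log Z$ tends to the integer optimum, and $-T\log Z_B$ tends to the optimum of the linear relaxation. In this limit, $Z\ge Z_B$ says that there is no integrality gap.

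## III. The Bethe Lower Bound

***Theorem** 3.1:* Let $A$ have entries in $\{0,\pm1\}$.

1) If $A$ is totally unimodular and $R_{10}$-free, then $S_A(p)\ge B_A(p)$ for all log-concave factors and all $p\in[0,1]^n$. Hence $Z\ge Z_B$ for all positive weights.
2) If $A$ is not totally unimodular, then $Z<Z_B$ for some positive weights and some factors that are indicators of intervals.

The proof cuts the edges of the factor graph one at a time, a method used for real stable factors in [10] and [11]. Each cut needs a $2\times2$ correlation inequality, which we obtain from total unimodularity.

***Lemma** 3.2:* Let $[C\,|\,a]$ be totally unimodular, where $a$ is a single column. Let the functions $f_k$ be log-concave with finite support, and put

$$N(b)=\sum_{y\text{ integral},\ Cy=b}\ \prod_kf_k(y_k).$$

Then $N(b)N(a-b)\le N(0)N(a)$ for every integer vector $b$.

For $a=0$, this is essentially the midpoint inequality of [12, Thm. 3.1], whose inductive proof goes back to Csikvári and Imolay [15]. We adapt that argument to allow the extra column.

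*Proof:* For an integer box $Q=\prod_k[l_k,r_k]$, let $N_Q(b)$ be the number of integer points $y\in Q$ with $Cy=b$. Call $Q$ *centered* if it is nonempty and $C(l+r)=a$. We first show, by induction on $|Q|$, that

$$N_Q(b)\le N_Q(0)\quad\text{for every centered }Q. \tag{3}$$

The reflection $y\mapsto l+r-y$ gives $N_Q(b)=N_Q(a-b)$. The equation $Cy=ta$ has the real solution $y=(l+r)/2$, $t=1/2$. By Theorem 1.2, it has an integer solution in $Q\times\{0,1\}$. Thus $N_Q(0)=N_Q(a)\ge1$.

Sorting pairs of points by their sum $s$ gives

$$N_Q(b)^2=N_Q(b)N_Q(a-b)=\sum_{s:\,Cs=a}N_{Q\cap(s-Q)}(b).$$

Each box $Q\cap(s-Q)$ is empty or centered, and it equals $Q$ exactly when $s=l+r$. Applying the induction hypothesis to the other terms yields

$$N_Q(b)^2-N_Q(b)\le N_Q(0)^2-N_Q(0).$$

Since $N_Q(0)\ge1$, this proves (3).

For general $f_k$,

$$N(b)N(a-b)=\sum_{s:\,Cs=a}\ \sum_{y:\,Cy=b}\ \prod_kf_k(y_k)f_k(s_k-y_k).$$

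The function $t\mapsto f_k(t)f_k(s_k-t)$ is log-concave and symmetric about $s_k/2$. It is therefore a nonnegative combination of indicators of intervals symmetric about $s_k/2$. So the right side is a nonnegative combination of numbers $N_Q(b)$ with $Q$ centered, and the coefficients do not depend on $b$. By (3), it is largest at $b=0$. ■

To *split* column $j$ is to replace it by two columns that have disjoint supports and sum to it. In the factor graph, variable $j$ becomes two variables that divide its edges between them.

***Lemma** 3.3:* Let $A$ be totally unimodular, with log-concave factors. Let $A'$ be obtained by splitting column $j$, and let $p'$ be $p$ with the coordinate $p_j$ repeated. Then

$$S_A(p)\ge S_{A'}(p')-h(p_j).$$

*Proof:* Assume that $S_{A'}(p')$ is finite. Write the split as $a=a'+a''$, and let $A_0$ consist of the other columns. Fix $w>0$, and for $t,t'\in\{0,1\}$ put

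$$W_{tt'}=\sum_{x\in\{0,1\}^{n-1}}\ \prod_{k\ne j}w_k^{x_k}\prod_ig_i\big((A_0x+ta'+t'a'')_i\big).$$

Then $Z=W_{00}+w_jW_{11}$.

Apply Lemma 3.2 with $C=[-A_0\,|\,I]$. Give the first block of coordinates the weights $w_k^{x_k}$ on $\{0,1\}$, and the second block the weights $g_i$ restricted to $[-n,n]$. Then $W_{tt'}=N(ta'+t'a'')$, so

$$W_{10}W_{01}\le W_{00}W_{11}. \tag{4}$$

Take a distribution attaining $S_{A'}(p')$, and let $q$ be the joint law of the two new variables. Both have mean $p_j$, so $q_{01}=q_{10}$ and $H(q)\le2h(p_j)$. Therefore

$$\begin{aligned}
S_{A'}(p')+\sum_{k\ne j}p_k\log w_k&\le H(q)+\sum_{t,t'}q_{tt'}\log W_{tt'}\\
&\le2h(p_j)+(1-p_j)\log W_{00}+p_j\log W_{11}\\
&\le h(p_j)+\log Z-p_j\log w_j.
\end{aligned}$$

The first line is the Gibbs inequality conditional on $(t,t')$. The second uses (4), and the third is the Gibbs inequality on two points. Now take the infimum over $w$ in (2). ■

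Lemma 3.3 can be applied again only if $A'$ is totally unimodular, and a badly chosen split destroys this property. The following theorem, proved in Section IV, supplies a good choice. The analogous question for balanced matrices was raised by Conforti and Rao; see [16].

***Theorem** 3.4:* Let $A$ be totally unimodular and $R_{10}$-free, and suppose some column has at least two nonzero entries. Then one nonzero entry of some such column can be replaced by zero so that the matrix remains totally unimodular and $R_{10}$-free.

*Proof of Theorem 3.1:* (Part 1) We use induction on $\sum_j\max(d_j-1,0)$. If this sum is zero, the sets $\partial i$ are disjoint. The product of the distributions attaining the $S_i(p)$, with independent variables for the zero columns, then shows that $S_A(p)\ge B_A(p)$.

Otherwise, let $A_{ij}$ be the entry given by Theorem 3.4. Split column $j$ into this entry and the rest. The resulting matrix $A'$ is the matrix of Theorem 3.4 with a signed unit column appended, so it is totally unimodular and $R_{10}$-free. The induction parameter has decreased by one.

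Every row sees the same signs and means as before, so $B_{A'}(p')=B_A(p)+h(p_j)$. By Lemma 3.3 and induction,

$$S_A(p)\ge S_{A'}(p')-h(p_j)\ge B_{A'}(p')-h(p_j)=B_A(p).$$

Equation (2) now gives $Z\ge Z_B$.

(Part 2) Let $J$ be a set of columns violating Ghouila-Houri's condition, and put $p=\frac12\mathbf 1_J$. Let $g_i$ indicate the integers within $1/2$ of $(Ap)_i$. Set $w_j=1$ on $J$ and $w_j=\epsilon<1$ elsewhere.

Any single row is satisfied by some subset of $J$ and by its complement in $J$. Mixing the two equally shows that $S_i(p)$ is finite. Hence $Z_B\ge e^{B_A(p)}>0$, independently of $\epsilon$.

No $x$ supported on $J$ satisfies all the rows, since $2x-\mathbf 1_J$ would meet Ghouila-Houri's condition. Thus $Z\le2^n\epsilon$, which is less than $Z_B$ for small $\epsilon$. ■

***Corollary** 3.5:* Let $A$ be totally unimodular and $R_{10}$-free.

1) For log-concave factors, every fixed point of sum-product with normalizable beliefs gives a lower bound on $Z$.
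2) Every feasible point $p$ of the linear relaxation of (1) is the mean of a distribution on integer solutions with entropy at least $B_A(p)$.
3) Suppose $A$ has entries in $\{0,1\}$, with $r_i$ ones in row $i$. Let $0<\theta<1$, and suppose each $k_i=\theta r_i$ is an integer. Then the number of binary solutions of $Ax=k$ is at least
$$e^{nh(\theta)}\prod_i\binom{r_i}{k_i}\theta^{k_i}(1-\theta)^{r_i-k_i}.$$

*Proof:* The first claim follows from Section II-A. The second is Theorem 3.1 for indicator factors; here $B_A(p)$ is finite by Theorem 1.2 applied to each row. For the third, take $p=\theta\mathbf 1$, so that $S_i(p)=\log\binom{r_i}{k_i}$. ■

For a $d$-regular bipartite graph and $\theta=1/d$, the third claim is Schrijver's bound on perfect matchings [9].

### A. Log-Concavity and Graph Covers

Log-concavity cannot be dropped. Take two copies of the row $x_1+x_2$, with factors indicating $\{1\}$ and $\{0,2\}$. Then $Z=0$, while $B_A(\frac12,\frac12)=0$. So even for a network matrix, locally consistent beliefs need not be the marginals of any distribution. Theorem 3.1 matches only their means.

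The value $Z_B$ can be expressed through averages over $k$-covers of the factor graph as $k\to\infty$ [17]. The proof in [7] shows that every $k$-cover of a log-supermodular model has partition function at most $Z^k$. That inequality is false in our setting.

To see this, let each of $X_1,X_2,X_3$ be the sum of its own two binary variables, and impose

$$X_1=X_2,\qquad X_1=X_3,\qquad X_2+X_3-X_1=1.$$

Up to signs and column order, this is an interval matrix. The constraints force $X_1=X_2=X_3=1$. Form a 6-cover in which the last row on sheet $t\in\mathbb Z_6$ reads $X_2$ from sheet $t-1$ and $X_3$ from sheet $t+1$. The solutions with all sums equal to $1$ contribute $Z^6$. The sequence of common values $(2,2,1,0,0,1)$ gives further solutions.

### B. Matrices with an $R_{10}$ Minor

The $5\times5$ circulant matrix with first row $(1,-1,0,0,-1)$ represents $R_{10}$, and erasing any one of its nonzero entries destroys total unimodularity [16]. Our induction therefore stops there, and we do not know whether $Z\ge Z_B$ holds for all totally unimodular matrices. For 2-covers, no exception is needed. The next theorem extends an argument for graph orientations from [15].

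***Theorem** 3.6:* A matrix $A$ with entries in $\{0,\pm1\}$ is totally unimodular iff, for all log-concave factors and positive weights, every 2-cover of the factor graph has partition function at most $Z^2$.

*Proof:* A 2-cover is specified by the edges whose two copies cross between the sheets. Let $A^\sigma$ be $A$ with those entries negated. For assignments $x,x'$ on the two sheets, put $s=x+x'$ and $z=x-x'$. The two copies of row $i$ take the values $\frac12(As\pm A^\sigma z)_i$.

($\Rightarrow$) Fix $s$, so that $z$ ranges over $\{\pm1\}^J$ with $J=\{j:s_j=1\}$. The product of the two copies of $g_i$ is a nonincreasing function of $|(A^\sigma z)_i|$. The cover with no crossings has partition function $Z^2$. It therefore suffices to prove, for every $J$ and every vector $r$, that

$$\alpha:=\#\{z:|A^\sigma_Jz|\le r\}\ \le\ \beta:=\#\{z:|A_Jz|\le r\},$$

where absolute values are taken entrywise.

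We use induction on $|J|$. The empty case is trivial, and we may assume $\alpha>0$. Then $r\ge0$, and $r_i\ge1$ whenever row $i$ has an odd number of nonzero entries in $J$. Theorem 1.2 gives $\beta\ge1$.

Sorting pairs of sign vectors by the set $K$ on which they agree gives

$$\alpha^2=\sum_{K\subseteq J}\#\big\{(y,y')\in\{\pm1\}^K\times\{\pm1\}^{J\setminus K}:\ |A^\sigma_Ky|+|A^\sigma_{J\setminus K}y'|\le r\big\}.$$

The same identity holds for $\beta$ and $A$. The terms $K=\emptyset$ and $K=J$ each equal $\alpha$. In every other term, apply the induction hypothesis first to $y$ with $y'$ fixed, and then to $y'$ with $y$ fixed. This gives $\alpha^2-2\alpha\le\beta^2-2\beta$, so $\alpha\le\beta$.

($\Leftarrow$) If $A$ is not totally unimodular, use the model from part 2 of Theorem 3.1. Choose the crossings so that all entries of $A^\sigma\mathbf 1_J$ lie in $\{0,\pm1\}$. The assignment $x=\mathbf 1_J$, $x'=0$ then has weight $1$ in the cover, while $Z<1$ for small $\epsilon$. ■

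## IV. Erasing an Entry

We now prove Theorem 3.4. Binary matroids are treated as finite families of vectors over $GF(2)$, and $\langle X\rangle$ denotes the span of $X$. Let $\mathcal K$ be the class of regular matroids with no $R_{10}$ minor. It contains all graphic and cographic matroids. It is closed under minors, under series and parallel extensions, and under adding loops or coloops.

We use the following standard facts [14], [18], [19]. In the first three, $U=\langle P\rangle\cap\langle Q\rangle$.

- **(F1)** If $P$ and $Q$ are regular, $\dim U\le2$, and both contain every nonzero vector of $U$, then $P\cup Q$ is regular.
- **(F2)** Suppose $(P,Q)$ is a 2-separation of a connected binary matroid $L$, or a 3-separation of a 3-connected one with $|P|,|Q|\ge4$. Then $P\cup U$ and $Q\cup U$ are isomorphic to minors of $L$, up to zero and repeated vectors.
- **(F3)** (Seymour; see also [19, Sec. 11.3]) A 3-connected regular matroid that is not graphic, cographic or $R_{10}$ has an $R_{12}$ minor. The 3-separation of this minor into two six-element sets of rank 4 extends to a partition $(P,Q)$ of the whole matroid with $\dim U=2$.
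- **(F4)** (Tutte, Camion) If a binary matrix $[I\,|\,D]$ represents a regular matroid, then $D$ has a totally unimodular signing. This signing is unique up to negating rows and columns.

***Lemma** 4.1:* In the setting of (F1), if $P,Q\in\mathcal K$ then $P\cup Q\in\mathcal K$.

*Proof:* Contracting an element of $U$ contracts it in both parts. Contracting any other element contracts it in its own part and leaves the other part unchanged. In both cases the hypotheses are preserved. So it suffices to exclude a subfamily $R\subseteq P\cup Q$ isomorphic to $R_{10}$.

Partition $R$ into $R_P\subseteq P$ and $R_Q\subseteq Q$. Since $R_{10}$ is 4-connected and $\dim U\le2$, one part, say $R_P$, has at most two elements. Cocircuits of $R_{10}$ have at least four elements, so $R_Q$ spans $R$. Then $R_P\subseteq U$, so $Q$ contains a copy of $R_{10}$, a contradiction. ■

***Lemma** 4.2:* Let $L\in\mathcal K$ be neither graphic nor cographic. Then $L$ has a partition $(P,Q)$, with $U=\langle P\rangle\cap\langle Q\rangle$, such that $\dim U\le2$, $L\cup U\in\mathcal K$, and both $P\setminus U$ and $Q\setminus U$ are linearly dependent.

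*Proof:* We use induction on $|L|$. Suppose first that $L$ has a loop, a coloop, a parallel pair or a series pair. Remove one such element, by contraction in the series case and by deletion otherwise. The result is still neither graphic nor cographic, so it has a partition as claimed.

Restore the element on the side of its partner, or on either side if it has none. This preserves $\dim U$ and both dependencies. It changes $L\cup U$ by an extension of the same kind, so membership in $\mathcal K$ is preserved too.

Now suppose $L$ has no such elements. Consider any partition with $k=\dim U\le2$. We claim that

$$P\setminus U\text{ independent}\ \Longrightarrow\ \operatorname{rank}P\le2^k-1. \tag{5}$$

Let $Y=P\setminus U$, let $U_0=U\cap\langle Y\rangle$, and let $k_0=\dim U_0$. Every zero-sum subset of $L$ meets $Y$ in a set whose sum lies in $U_0$. The coefficient of each $e\in Y$ is a linear functional on $U_0$, and it determines whether that subset contains $e$.

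These functionals are nonzero because $L$ has no coloop, and distinct because $L$ has no series pair. Hence $|Y|\le2^{k_0}-1$, and $\operatorname{rank}P\le|Y|+k-k_0\le2^k-1$. This proves (5).

It remains to choose a partition whose sides both have rank at least $2^k$:

1) If $L$ is disconnected, take a separation with $k=0$.
2) If $L$ is connected but not 3-connected, take a 2-separation. Here $k=1$, and both ranks are at least 2 because $L$ is simple.
3) If $L$ is 3-connected, use (F3). Here $k=2$, and both ranks are at least 4.

In each case, (5) gives the two dependencies. Also $L\cup U\in\mathcal K$, trivially in the first case and by (F2) and Lemma 4.1 in the others. ■

*Proof of Theorem 3.4:* Let $I$ be the set of unit vectors. Let $M\in\mathcal K$ be the set consisting of $I$ and the nonzero columns of $A$ modulo 2. By hypothesis, $M\ne I$.

Call $(X,U)$ a *piece* if $U$ is a subspace of dimension at most 2, $X\subseteq M\setminus U$, $X\not\subseteq I$, $M\cup U\in\mathcal K$, and

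$$\langle X\cup U\rangle\cap\langle(M\setminus X)\cup U\rangle=U.$$

For example, $(M,\{0\})$ is a piece. Choose a piece with $|X|$ minimal and, subject to that, $\dim U$ minimal. Put

$$L=X\cup(U\setminus\{0\}),\qquad R=(M\setminus X)\cup U.$$

*Smaller pieces.* Let $U'\subseteq\langle L\rangle$ have dimension at most 2, with $L\cup U'\in\mathcal K$. Suppose $X'\subseteq X\setminus U'$, $X'\not\subseteq I$, and

$$\langle X'\cup U'\rangle\cap\langle(L\setminus X')\cup U'\rangle=U'. \tag{6}$$

Then $(X',U')$ is a piece. Indeed, Lemma 4.1 applied to $L\cup U'$ and $R$ gives $M\cup U'\in\mathcal K$. Next, suppose $v\in\langle X'\cup U'\rangle$ equals $v_1+v_2$, with $v_1\in\langle(L\setminus X')\cup U'\rangle$ and $v_2\in\langle R\rangle$. Then $v_2\in\langle L\rangle\cap\langle R\rangle=U\subseteq\langle L\setminus X'\rangle$, so $v\in U'$ by (6).

*$L$ is graphic or cographic.* Otherwise, take $P,Q,U'$ from Lemma 4.2. One side contains a basis of $U$, so we may assume $U\subseteq\langle P\rangle$. Then $X'=Q\setminus U'$ avoids $U$ and hence lies in $X$. It is dependent, so it is not contained in $I$. Thus $(X',U')$ is a piece.

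Minimality forces $X'=X$. Hence $P\subseteq U$ and $U'\subseteq U$. Since $P\setminus U'$ is nonempty, $\dim U'<\dim U$, a contradiction.

*A basis of $L$.* Let $T$ be a basis of $U\cap\langle I\setminus X\rangle$, and put $I_L=(I\cap X)\cup T$. Write any $v\in\langle L\rangle$ as $v_1+v_2$, with $v_1\in\langle I\cap X\rangle$ and $v_2\in\langle I\setminus X\rangle$. Then $v_2\in U$. So $I_L$ is a basis of $L$, and the coordinates of $v$ at $I\cap X$ are the same in $I_L$ as in $I$.

We now find $f\in X\setminus I$ and $e\in X\cap I$ such that $e$ occurs in the expansion of $f$ and $L\cup\{f+e\}\in\mathcal K$.

*Case 1: $L$ is graphic.* Represent $L$ by the edges of a connected graph, so that $I_L$ is a spanning tree. The set $T$ is empty, a single edge, or two sides of a triangle. In particular, it is connected.

Take any $f\in X\setminus I$. Its expansion is the tree path between its ends. If both end edges of this path were in $T$, the whole path would be in $T$, and $f$ would lie in $U$. So some end edge $e$ lies in $X\cap I$. The edges $e$ and $f$ share a vertex, and an edge joining their other ends represents $f+e$. Hence $L\cup\{f+e\}$ is graphic.

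*Case 2: $L$ is cographic.* Represent $L$ by the edges of a connected graph whose cuts are the zero-sum subsets of $L$. Then $L\setminus I_L$ is a spanning tree.

We claim that some vertex $\rho$ meets every edge of $U\setminus\{0\}$. This is clear if $\dim U\le1$. Otherwise, these three edges form a minimal cut with connected shores $V_1,V_2$. Let $X_1,X_2$ be the sets of edges inside the shores, labeled so that $X_1\not\subseteq I$.

For any vertex set $V$, the cut defined by $V\cap V_1$ agrees with the cut defined by $V$ on $X_1$, and it avoids $X_2$. So the part in $X_1$ of any zero-sum set has its sum in $U$. This gives (6) for $(X_1,U)$, which is therefore a piece. By minimality $X_2$ is empty, so $V_2$ is a single vertex $\rho$.

Root the spanning tree at $\rho$. It contains an edge $f_0\in X\setminus I$. Descend through $f_0$ to a leaf $u$, and let $f$ be the tree edge at $u$. Either $f=f_0$ or $f$ does not meet $\rho$, so $f\in X\setminus I$.

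The other non-loop edges at $u$ lie in $I_L$ and sum to $f$. Since $f\notin U$, one of them, $e$, lies in $X\cap I$. Move the ends of $e$ and $f$ from $u$ to a new vertex, and join that vertex to $u$ by a new edge. The new edge represents $f+e$, so $L\cup\{f+e\}$ is cographic.

*Restoring the signs.* In both cases, Lemma 4.1 gives $M\cup\{f+e\}\in\mathcal K$. Let $a$ be a column of $A$ that reduces to $f$. It has at least two nonzero entries. Let $\bar a$ be $a$ with the entry at $e$ erased.

By (F4), there is a signing $\tilde a$ of $f+e$ such that $[A\,|\,\tilde a]$ is totally unimodular. The $2\times2$ minors of $[a\,|\,\tilde a]$ on the support of $\tilde a$ are even, and hence zero. This forces $\tilde a=\pm\bar a$. So $[A\,|\,\bar a]$ is totally unimodular and $R_{10}$-free, and deleting the column $a$ gives the required matrix. ■

## V. Conclusion and Future Work

For $R_{10}$-free totally unimodular matrices, the absence of an integrality gap is the zero-temperature limit of a stronger fact. With binary variables and log-concave row factors, the Bethe approximation never exceeds the partition function. No restriction on the degrees of the factor graph is needed. Total unimodularity is necessary for this bound, and it is equivalent to the inequality for 2-covers in Theorem 3.6.

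Two cases remain open. The first is that of matrices with an $R_{10}$ minor, where a proof along these lines would have to cut several edges at once. The second is that of integer variables with larger domains, as in general min-cost flows. There the multipliers in (2) become functions that need not be log-concave, so Lemma 3.2 no longer applies to them.
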